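\documentclass[reqno]{amsart}
\usepackage[a4paper,left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\init}{\bpsi^{\mathrm{init}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title[Optimal Target Coarsening for RSOT]{Optimal Target Coarsening for Multilevel Entropy-Regularized Semi-Discrete Optimal Transport}
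\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multilevel solvers for regularized semi-discrete optimal transport (RSOT) cluster the target points by k-means, solve the coarse problem, and carry its potential to the fine points by a softmax formula. We ask how many clusters are needed for the resulting potential to pass the fine stopping test with no further iteration. In dimension $d$, at fixed tolerance and regularization $\eps\to0$, we show that the worst-case answer for k-means is of exact order $\eps^{-d(d+1)/(d+2)}$. We then give a different clustering for which $O(\eps^{-d/2})$ clusters always suffice, and prove that no choice of coarse measure improves this order. The new clusters depend on the target alone. They come from a partition theorem of independent interest: every discrete probability measure on the unit cube can be split into at most $n$ clusters so that collapsing each cluster to its centroid changes the integral of \emph{every} convex $1$-Lipschitz function by $O(n^{-2/d})$.
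\end{abstract}
\maketitle

\section{Introduction}

Semi-discrete optimal transport moves a continuous measure $\mu$ onto a measure $\nu$ with finitely many atoms. With entropic regularization of strength $\eps>0$, it reduces to the minimization of a smooth convex function of one unknown per atom \cite{PC}. When the number $N$ of atoms is large, each evaluation of this function is expensive, and it is common to start from the solution for a coarser target \cite{Merigot,Schmitzer,Feydy}.

Khamlich, Romor and Rozza \cite{KRR} build the coarse targets by k-means and pass between levels with a \emph{softmax refinement}. On their benchmark the finest level then needs one or two L-BFGS iterations, against more than a thousand without the hierarchy. They give no error estimate for this step. Their observation suggests that, beyond some size independent of $N$, the finer levels need not be solved at all. This paper determines that size and asks whether k-means is the right way to reach it.

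The closest analysis that we know is due to Ye, Lim, Wang and Wertheimer \cite[Proposition 1]{Flash}. They study a lift of this kind from cluster centroids, with bounds governed by the ratio of the largest cluster radius to $\eps$. For a target that fills a cube in $\R^d$, making this ratio small takes at least of order $\eps^{-d}$ clusters. Remark~\ref{rem:radius} shows that no estimate based on the radius alone can avoid this requirement.

A second line of work concerns second-order approximation of the transport cost. The rate $n^{-2/d}$ for $n$ points is classical for integrating convex functions against Lebesgue measure \cite{KNP}. Random samples attain it for the quadratic transport cost when $d>4$ \cite{Chizat}, but they are not coarsenings by centroids, and in general they give only $n^{-1/2}$ for $d\le3$. Eckstein and Nutz \cite{EN} obtain second-order accuracy by quantizing the optimal plan of a \emph{given} pair of marginals. They use the cancellation of first-order terms at centroids and Minty's coordinate $x+y$ \cite{Minty}. We borrow both ideas. The new difficulty is that the potential being refined is itself determined by the clusters, so clusters fitted to one known potential are not enough. We construct clusters that fit all potentials at once.

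The main results are the following.

\begin{enumerate}
\item \textbf{Error of the Softmax Refinement:} The refinement increases the optimality gap by at most $\Gamma$ and the marginal residual by at most $2\Gamma/\eps$, where $\Gamma$ is a computable Jensen gap of a convex function.
\item \textbf{Sharp Rate for k-Means:} In the worst case, the number of k-means clusters needed to meet a fixed tolerance is of order $\eps^{-d(d+1)/(d+2)}$. The worst targets carry half their mass in a thin layer.
\item \textbf{Optimal Coarsening:} A clustering read off an auxiliary RSOT plan needs only $O(\eps^{-d/2})$ clusters, and this order is optimal. For each $n$, the same $n$ clusters serve every source, every $\eps$, and every semiconcave Lipschitz cost.
\end{enumerate}

In three dimensions the radius criterion thus asks for $\eps^{-3}$ clusters, k-means needs $\eps^{-12/5}$, and the optimum is $\eps^{-3/2}$.

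Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:error} estimates the error of the refinement. Section~\ref{sec:kmeans} treats k-means, Section~\ref{sec:opt} presents the optimal coarsening, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendices.

\section{Mathematical Formulation of the Two-Level Problem}
\label{sec:form}

Let $Q=[0,1]^d$ with $d\ge1$, and let $\nu=\sum_{j=1}^N\nu_j\delta_{y_j}$ be a probability measure on $Q$ with positive weights. The source $\mu$ is any probability measure on a compact set $\Omega$. It may be a finite element density or the discrete measure given by a positive quadrature rule. The cost $c$ is continuous on $\Omega\times Q$, and for some $\Lambda,R\ge0$ we assume that
\begin{equation}\label{eq:H}
y\mapsto\tfrac\Lambda2|y|^2-c(x,y)\quad\text{is convex and $R$-Lipschitz on $Q$, for every $x\in\Omega$.}
\end{equation}
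This covers all costs whose first two derivatives in $y$ are bounded. The \emph{quadratic setting} means $c(x,y)=\frac12|x-y|^2$ and $\Omega\subset Q$, in which case $\Lambda=1$ and $R=\sqrt d$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$, and $c_d$ denotes a small positive constant of the same kind.

Let $\W_\eps(\mu,\nu)$ be the minimum of $\int c\dd\pi+\eps\KL(\pi\|\mu\otimes\nu)$ over the couplings $\pi$ of $\mu$ and $\nu$. By duality \cite{PC}, the functional
\[
J_\eps(\bpsi)=\int\eps\log\Big(\sum_j\nu_je^{(\psi_j-c(x,y_j))/\eps}\Big)\dd\mu(x)-\sum_j\nu_j\psi_j
\]
attains its minimum on $\R^N$, and this minimum is $-\W_\eps(\mu,\nu)$. A potential $\bpsi$ defines plan densities and assigned masses
\begin{equation}\label{eq:plan}
p_j(x|\bpsi)=\frac{\nu_je^{(\psi_j-c(x,y_j))/\eps}}{\sum_i\nu_ie^{(\psi_i-c(x,y_i))/\eps}},\qquad
\tilde\nu_j=\int p_j(x|\bpsi)\dd\mu(x).
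\end{equation}
The \emph{residual} is $\|\nabla J_\eps(\bpsi)\|_1=\sum_j|\tilde\nu_j-\nu_j|$. As in \cite{KRR}, the solver stops when the residual is at most a tolerance $\delta$.

\begin{definition}[Coarsening]
Let $\Pi$ be a partition of $\{1,\dots,N\}$. A cluster $I\in\Pi$ has mass $\bar\nu_I=\sum_{j\in I}\nu_j$ and centroid $\bar y_I=\bar\nu_I^{-1}\sum_{j\in I}\nu_jy_j$. The coarse target and the distortion are
\[
\bar\nu=\sum_{I\in\Pi}\bar\nu_I\delta_{\bar y_I},\qquad
\sigma^2=\sum_{I\in\Pi}\sum_{j\in I}\nu_j|y_j-\bar y_I|^2.
\]
We write $\bar J_\eps$ for the dual functional with target $\bar\nu$. An \emph{$n$-means partition} minimizes $\sigma^2$ among partitions with at most $n$ clusters.
\end{definition}

\begin{definition}[Softmax Refinement \cite{KRR}]\label{def:soft}
Given a coarse potential $\bar\bpsi$, set
\[
\phi(x)=-\eps\log\sum_I\bar\nu_Ie^{(\bar\psi_I-c(x,\bar y_I))/\eps},\qquad
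\Psi(y)=-\eps\log\int e^{(\phi(x)-c(x,y))/\eps}\dd\mu(x).
\]
The refined potential is $\init=(\Psi(y_j))_{j=1}^N$.
\end{definition}

\begin{problem}[Size of the Last Level to Be Solved]\label{prob}
Fix a rule that assigns to each $\nu$ and $n$ a partition with at most $n$ clusters. Find the least $n_*=n_*(\eps,\delta)$ with the following property: for all $n\ge n_*$ and all $\mu,\nu$ in the quadratic setting, the refinement of a minimizer of $\bar J_\eps$ has residual at most $\delta$.
\end{problem}

The answer rests on a geometric quantity that involves neither $\mu$ nor $\eps$. For a convex function $w$ and a positive measure $\alpha$ on $Q$ with mass $|\alpha|$ and centroid $\bar y(\alpha)$, define the Jensen gap
\[
G_w(\alpha)=\int w\dd\alpha-|\alpha|\,w(\bar y(\alpha)),\qquad G_w(0)=0.
\]
It is nonnegative and positively homogeneous in $\alpha$. Convexity of $w$ also gives
\begin{equation}\label{eq:super}
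G_w(\alpha+\alpha')\ge G_w(\alpha)+G_w(\alpha'),
\end{equation}
so $G_w$ is nondecreasing in $\alpha$.

\begin{definition}[Convex Defect]
The convex defect of a partition is
\[
\G(\Pi;\nu)=\sup_w\sum_{I\in\Pi}G_w(\nu|_I)=\sup_w\int w\dd(\nu-\bar\nu),
\]
where $w$ ranges over the convex $1$-Lipschitz functions on $\R^d$.
\end{definition}

Functions defined only on $Q$ give the same supremum, since they extend by $y\mapsto\min_{y'\in Q}(w(y')+|y-y'|)$.

\section{Error Analysis of the Softmax Refinement}
\label{sec:error}

The first estimate allows an inexact coarse solve.

\begin{theorem}[Two-level estimate]\label{thm:two}
Assume \eqref{eq:H}. For any partition $\Pi$ and any coarse potential $\bar\bpsi$, let
\begin{equation}\label{eq:Gamma}
\Gamma=\tfrac\Lambda2\sigma^2+\sum_I\bar\nu_I\Psi(\bar y_I)-\sum_j\nu_j\Psi(y_j).
\end{equation}
Then $0\le\Gamma\le R\,\G(\Pi;\nu)$, and
\begin{align}
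\|\nabla J_\eps(\init)\|_1&\le\|\nabla\bar J_\eps(\bar\bpsi)\|_1+2\Gamma/\eps,\label{eq:res}\\
J_\eps(\init)-\min J_\eps&\le\bar J_\eps(\bar\bpsi)-\min\bar J_\eps+\Gamma.\label{eq:gap}
\end{align}
Moreover,
\begin{equation}\label{eq:cost}
0\le\W_\eps(\mu,\bar\nu)+\tfrac\Lambda2\sigma^2-\W_\eps(\mu,\nu)\le R\,\G(\Pi;\nu).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\begin{remark}[A Posteriori Control]
The quantity $\Gamma$ needs only the values of $\Psi$ at the fine and coarse points. It therefore certifies the refined potential without an evaluation of $J_\eps$ or its gradient. The residual bound is linear in $\Gamma/\eps$, whereas deducing it from \eqref{eq:gap} would give only a square root.
\end{remark}

\begin{remark}[Transport Interpretation of the Defect]
For the quadratic cost at $\eps=0$, the defect is exactly the largest value of the middle term of \eqref{eq:cost} over sources in the unit ball. One inequality follows by letting $\eps\to0$. For the other, note that this term is $\mathcal T(\mu,\nu)-\mathcal T(\mu,\bar\nu)$, where $\mathcal T$ is the maximum of $\int x\cdot y\dd\pi$ over couplings. Given $w$, take $\mu=\sum_j\nu_j\delta_{\zeta_j}$ with $\zeta_j\in\partial w(y_j)$. The Fenchel--Young inequality and its equality case give $\mathcal T(\mu,\nu)=\int w^*\dd\mu+\int w\dd\nu$ and $\mathcal T(\mu,\bar\nu)\le\int w^*\dd\mu+\int w\dd\bar\nu$. The same duality underlies the transport characterization of convex order in \cite{WZ}.
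\end{remark}

\section{Target Coarsening by k-Means}
\label{sec:kmeans}

The k-means objective is the Jensen gap of the single function $|y|^2$. The next two theorems describe how well it controls the other convex functions.

\subsection{Upper Bounds}

\begin{theorem}[Accuracy of k-means]\label{thm:km}
Let $\Pi$ be an $n$-means partition of $\nu$.
\begin{enumerate}
\item[(i)] We have $\G(\Pi;\nu)\lesssim n^{-\frac{d+2}{d(d+1)}}$.
\item[(ii)] In the quadratic setting, the refinement of a minimizer of $\bar J_\eps$ satisfies
\[
\|\nabla J_\eps(\init)\|_1\lesssim n^{-2/d}\,\eps^{-\frac{2(d+1)}{d+2}}.
\]
\item[(iii)] If $\kappa\ge1$ and every set of diameter at most $n^{-1/d}$ has $\nu$-mass at most $\kappa/n$, then $\G(\Pi;\nu)\lesssim\kappa\,n^{-2/d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:kmup}.
\end{proof}

Part (iii) covers targets with comparable weights on the vertices of a quasi-uniform volume mesh. For these, the residual is $O(\kappa n^{-2/d}/\eps)$, with no regularity assumption on the transport map.

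\subsection{Targets with a Thin Layer}

For general targets the exponents in (i) and (ii) reflect a real loss.

\begin{theorem}[Worst case of k-means]\label{thm:kmlow}
For every sufficiently large $n$ there is a target $\nu$ whose $n$-means partition $\Pi$ is unique and satisfies $\G(\Pi;\nu)\gtrsim n^{-\frac{d+2}{d(d+1)}}$. For the quadratic cost and the uniform source on $Q$, the refinement of a minimizer of $\bar J_\eps$ satisfies
\[
\|\nabla J_\eps(\init)\|_1\ge\tfrac12\qquad\text{whenever}\quad\eps\le c_d\,n^{-\frac{d+2}{d(d+1)}}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:kmlow}.
\end{proof}

\begin{remark}[Role of the Cluster Radius]\label{rem:radius}
In this example half the mass lies on short parallel segments centered on a hyperplane. Splitting a segment would hardly reduce the distortion, so k-means keeps it whole, although the transport separates its points. The residual is at least $1/2$ as soon as the cluster radius reaches $864\eps$. Any estimate in terms of the radius alone must therefore require a radius $O(\eps)$.
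\end{remark}

\section{Transport-Based Coarsening}
\label{sec:opt}

\subsection{Clustering in Minty Coordinates}

We transport the uniform measure on $Q$ to $\nu$ and record the conditional barycenter $T_j$ of the mass received by $y_j$. We then group the points according to $y_j+T_j$. The uniform measure is only a reference, unrelated to the source of the problem to be solved.

\begin{algorithm}[ht]
\caption{Transport-Based Coarsening}\label{alg}
\begin{algorithmic}[1]
\Require Target $\{y_j,\nu_j\}_{j=1}^N$ in $Q$, integer $m\ge1$.
\Ensure Partition $\Pi$ with at most $m^d$ clusters.
\State Compute an optimal potential $\bpsi$ for the uniform source on $Q$, the target $\nu$, the quadratic cost, and the regularization $t=25d^3/m^2$.
\State Set $T_j\gets\int_Qx\,p_j(x|\bpsi)\dd x\big/\int_Qp_j(x|\bpsi)\dd x$ for each $j$.
\State Partition $[0,2]^d$ into $m^d$ equal cubes.
\State Put $i$ and $j$ in the same cluster if $y_i+T_i$ and $y_j+T_j$ lie in the same cube.
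\end{algorithmic}
\end{algorithm}

\begin{theorem}[Partition theorem for convex functions]\label{thm:main}
The output of Algorithm~\ref{alg} satisfies
\[
\G(\Pi;\nu)\le136\,d^4\,m^{-2}.
\]
If an arbitrary $\bpsi\in\R^N$ is used in Step 1, the same bound holds for $\G(\Pi;\tilde\nu)$, where $\tilde\nu$ is the measure of assigned masses \eqref{eq:plan}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof has two steps. For every convex $w$, the Jensen gap of the conditional law $(p_j(x|\bpsi))_j$ is at most $t$ times the divergence of a bounded vector field, so its integral over $Q$ is $O(t)$. On each cluster, these conditional laws dominate a multiple of the target, and the multiples have integral at least $1/e$. Superadditivity then transfers the bound to the clusters.

Taking $m=\lfloor n^{1/d}\rfloor$ and applying Theorem~\ref{thm:two} gives the following.

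\begin{corollary}[One coarsening for all problems]\label{cor:all}
For every $\nu$ and $n$ there is a partition with at most $n$ clusters and the following property. For every source, every cost satisfying \eqref{eq:H}, and every $\eps>0$, the refinement of a minimizer of $\bar J_\eps$ satisfies
\[
\|\nabla J_\eps(\init)\|_1\lesssim\frac{R\,n^{-2/d}}{\eps},\qquad
J_\eps(\init)-\min J_\eps\lesssim R\,n^{-2/d}.
\]
The cost error in \eqref{eq:cost} is also $O(Rn^{-2/d})$.
\end{corollary}

\subsection{Construction from Coarse Solves}

Algorithm~\ref{alg} solves one problem on the fine target, which is reasonable when that target is reused with many sources. This solve can also be avoided. By a \emph{fine pass} we mean one softmax refinement, or one evaluation of the masses $\tilde\nu_j$ and barycenters $T_j$, on at most $N$ points. Integrals are taken to be exact.

\begin{proposition}[Coarse-to-fine construction]\label{prop:build}
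For $0<g\le1$, a partition with $O(g^{-d/2})$ clusters and defect at most $g$ can be computed with $O(\log^4(2/g))$ fine passes and $O(\log^2(2/g))$ RSOT solves, each having $O(g^{-d/2})$ target points.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:build}.
\end{proof}

With $g=\min\{1,\eps\delta/(2R)\}$, the fine stopping test is thus met after a number of fine passes that is polylogarithmic in $R/(\eps\delta)$. All the solves involve a number of targets bounded independently of $N$.

\subsection{Optimality}

The rate $n^{-2/d}$ for the defect cannot be improved. Indeed, $w=|y|^2/(2\sqrt d)$ on $Q$ gives $\G\ge\sigma^2/(2\sqrt d)$, and $\sigma^2\gtrsim n^{-2/d}$ for a fine uniform grid by a volume count. The lower bound for the residual is less immediate. It holds for arbitrary coarse points, weights and potentials in Definition~\ref{def:soft}.

\begin{theorem}[Lower bound for all coarse measures]\label{thm:low}
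Consider the quadratic cost with $0<\eps\le1$. Let $\mu$ be uniform on $Q$, and let $\nu$ be uniform on the centers of a partition of $Q$ into cubes of side $h\le\eps/(10d)$. For every probability measure $\bar\nu$ on $Q$ with $n\le c_d\,\eps^{-d/2}$ atoms and every $\bar\bpsi\in\R^n$,
\[
\|\nabla J_\eps(\init)\|_1\ge1.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

Theorems~\ref{thm:km}, \ref{thm:kmlow} and \ref{thm:low}, together with Corollary~\ref{cor:all}, answer Problem~\ref{prob}.

\begin{corollary}[Sharp level sizes]
Fix $0<\delta<1/2$. For all sufficiently small $\eps$,
\begin{align*}
\eps^{-\frac{d(d+1)}{d+2}}&\lesssim n_*(\eps,\delta)\lesssim\delta^{-d/2}\,\eps^{-\frac{d(d+1)}{d+2}}&&\text{for k-means},\\
\eps^{-d/2}&\lesssim n_*(\eps,\delta)\lesssim\delta^{-d/2}\,\eps^{-d/2}&&\text{for Algorithm~\ref{alg}}.
\end{align*}
The last lower bound holds for every rule, including rules that depend on $\mu$ and $\eps$.
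\end{corollary}

\section{Conclusion}
\label{sec:concl}

The accuracy of the softmax refinement is controlled by the convex defect of the clustering. The k-means hierarchy of \cite{KRR} has a defect of optimal order for evenly spread targets, but loses a power of $n$ when mass concentrates in thin layers. Clustering the points $y_j+T_j$ removes this loss for every target and brings the size of the last solved level down to the optimal order $\eps^{-d/2}$.

Some questions remain open. Our lower bounds for the residual are at fixed tolerance, and we have not shown that the factor $\delta^{-d/2}$ is necessary. Theorem~\ref{thm:km} concerns optimal partitions, and its proof does not cover arbitrary fixed points of Lloyd's algorithm. The constants are not optimized, and we report no numerical experiments. Targets from boundary-layer meshes would be a natural first test.

\appendix

\section{Proof of the Two-Level Estimate}
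\label{app:two}

Define
\[
v(y)=\tfrac\Lambda2|y|^2-\Psi(y),\qquad
k_y(x)=e^{(\phi(x)+\Psi(y)-c(x,y))/\eps},\qquad
q=\sum_j\nu_jk_{y_j}.
\]
Each $k_y$ is a probability density with respect to $\mu$, and so is $q$. With $b(x,y)=\frac\Lambda2|y|^2-c(x,y)$ we have
\[
v(y)=\eps\log\int e^{(\phi(x)+b(x,y))/\eps}\dd\mu(x).
\]
By \eqref{eq:H} and H\"older's inequality, $v$ is $R$-Lipschitz and convex. Put $\gamma_I=G_v(\nu|_I)/\bar\nu_I\ge0$. Then $\Gamma=\sum_I\bar\nu_I\gamma_I$, so $0\le\Gamma\le R\,\G(\Pi;\nu)$.

Let $\hat\nu_I$ be the mass that $\bar\bpsi$ assigns to $\bar y_I$. The coarse plan density at $\bar y_I$ is a constant multiple of $k_{\bar y_I}$. Integrating it identifies the constant, and we obtain
\begin{equation}\label{eq:mix}
\hat\nu_I=\bar\nu_Ie^{(\bar\psi_I-\Psi(\bar y_I))/\eps},\qquad\sum_I\hat\nu_Ik_{\bar y_I}\equiv1.
\end{equation}

\emph{The residual.} Since $p_j(\cdot|\init)=\nu_jk_{y_j}/q$,
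\[
\|\nabla J_\eps(\init)\|_1=\sum_j\nu_j\Big|\int k_{y_j}\Big(\frac1q-1\Big)\dd\mu\Big|
\le\int|1-q|\dd\mu=2\int(1-q)_+\dd\mu.
\]
We have $\eps\log k_y=\phi+b(\cdot,y)-v(y)$. The weighted arithmetic-geometric mean inequality and the convexity of $b(x,\cdot)$ therefore give
\[
\sum_{j\in I}\nu_jk_{y_j}\ge\bar\nu_Ie^{-\gamma_I/\eps}k_{\bar y_I}\ge\bar\nu_I(1-\gamma_I/\eps)k_{\bar y_I}.
\]
Summing over $I$ and using \eqref{eq:mix},
\[
(1-q)_+\le\sum_I\big[(\hat\nu_I-\bar\nu_I)_++\bar\nu_I\gamma_I/\eps\big]k_{\bar y_I}.
\]
Integration yields \eqref{eq:res}, because $2\sum_I(\hat\nu_I-\bar\nu_I)_+=\|\nabla\bar J_\eps(\bar\bpsi)\|_1$.

\emph{The objective.} By Jensen's inequality, $\int\log q\dd\mu\le0$. By \eqref{eq:mix},
\[
\sum_I\bar\nu_I\big(\Psi(\bar y_I)-\bar\psi_I\big)=\eps\KL(\bar\nu\|\hat\nu)\ge0.
\]
Together with \eqref{eq:Gamma}, these give
\begin{equation}\label{eq:up}
J_\eps(\init)=\int(\eps\log q-\phi)\dd\mu-\int\Psi\dd\nu\le\bar J_\eps(\bar\bpsi)-\tfrac\Lambda2\sigma^2+\Gamma.
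\end{equation}
Next take the optimal coarse plan. For each $x$, distribute the mass sent to $\bar y_I$ over the points of $I$ in the proportions $\nu_j/\bar\nu_I$. The result couples $\mu$ and $\nu$ and has the same relative entropy. By \eqref{eq:H}, its cost is larger by at most $\frac\Lambda2\sigma^2$. This proves the left inequality in \eqref{eq:cost}, that is, $\min J_\eps\ge\min\bar J_\eps-\frac\Lambda2\sigma^2$. Subtracting this from \eqref{eq:up} proves \eqref{eq:gap}. Finally, \eqref{eq:up} with $\bar\bpsi$ optimal gives the right inequality in \eqref{eq:cost}. \qed

\section{Derivation of the Rates for k-Means}

\subsection{Proof of Theorem~\ref{thm:km}}
\label{app:kmup}

Put $\lambda=n^{-1-2/d}$. Let $I(j)$ be the cluster of $j$, and set $r_j=|y_j-\bar y_{I(j)}|$. The first lemma compares the cost of removing a center with the gain from inserting one, a standard device in quantization theory \cite{GLP}.

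\begin{lemma}\label{lem:swap}
If $A\subset\R^d$ has diameter at most $r/2$, then $S=\{j:y_j\in A,\ r_j>r\}$ has mass $\nu(S)\lesssim\lambda/r^2$.
\end{lemma}
\begin{proof}
We may assume that $S$ is nonempty, so that $r\le\sqrt d$, and that $n\ge4$. Then $\Pi$ has exactly $n$ clusters, since otherwise an additional center would lower the distortion. At least $n/2$ clusters have mass at most $2/n$. Two of these have centroids at distance $O(n^{-1/d})$. One of the two, say $I$, contains at most half the mass of $S$.

Assign all of $I$ to the centroid of the other cluster. This raises the distortion by $O(\lambda)$ and frees one center. Place that center in $A$ and assign $S\setminus I$ to it. This lowers the distortion by at least $\frac12\nu(S)\cdot\frac34r^2$. Optimality of $\Pi$ gives the claim.
\end{proof}

For a smooth convex $w$, write $D_w(y,y')=w(y)-w(y')-\nabla w(y')\cdot(y-y')$.

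\begin{lemma}\label{lem:osc}
Let $w$ be smooth, convex and $1$-Lipschitz on $\R^d$, and let $0<r\le\sqrt d$. Tile $\R^d$ by cubes $A$ of diameter $r/2$, and set
\[
\omega(A)=\sup\{D_w(y,y'):y\in A,\ |y'-y|\le2r\}.
\]
Then $\sum_{A\cap Q\ne\emptyset}\omega(A)\lesssim r^{2-d}$.
\end{lemma}
\begin{proof}
Fix $a\in A$. The function $f=D_w(\cdot,a)$ is convex and nonnegative, and $D_f=D_w$. Let $M$ be its supremum on the ball $B(a,4r)$. By convexity, $|\nabla f|\le M/r$ on $B(a,3r)$, so $\omega(A)\le4M$. The value $f(y)$ is at most the average of $f$ on $B(y,r)$. Hence $M$ is at most $5^d$ times the average of $f$ on $B(a,5r)$. Thus, with $H$ uniform in $B(0,5r)$,
\[
\omega(A)\lesssim\E\big[w(a+H)+w(a-H)-2w(a)\big].
\]
Integrate over $a\in A$ and sum over the cubes, which lie in a ball of radius $O(1)$. The second difference is nonnegative. Its integral along any line parallel to $H$ is $|H|^2$ times the total change of slope of $w$ on that line, which is at most $2$. Therefore $\sum_A|A|\,\omega(A)\lesssim r^2$.
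\end{proof}

By mollification it suffices to consider smooth $w$ in the definition of $\G$. The linear terms cancel on each cluster, so
\[
\int w\dd(\nu-\bar\nu)=\sum_j\nu_jD_w(y_j,\bar y_{I(j)}).
\]
By the two lemmas, the indices with $r<r_j\le2r$ contribute $O(\lambda r^{-2}\cdot r^{2-d})=O(\lambda r^{-d})$. Summing over $r=r_0,2r_0,4r_0,\dots$ gives, for any $r_0>0$,
\begin{equation}\label{eq:split}
\int w\dd(\nu-\bar\nu)\le\sum_{j:\,r_j\le r_0}\nu_jD_w(y_j,\bar y_{I(j)})+O(\lambda r_0^{-d}).
\end{equation}

For (i), the sum in \eqref{eq:split} is at most $2r_0$. Take $r_0=\lambda^{1/(d+1)}$.

For (ii), the function $v$ of Appendix~\ref{app:two} is defined on all of $\R^d$. The mean and covariance of $k_y\mu$ are $\nabla v(y)$ and $\eps\nabla^2v(y)$. So $w=v/\sqrt d$ is $1$-Lipschitz, and the sum is $O(r_0^2/\eps)$. Taking $r_0=(\lambda\eps)^{1/(d+2)}$ gives $\Gamma\lesssim n^{-2/d}\eps^{-d/(d+2)}$. Now apply \eqref{eq:res}.

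For (iii), take $r_0=n^{-1/d}$. By Lemma~\ref{lem:osc} with $r=r_0$, the sum is $O(\kappa n^{-1}r_0^{2-d})=O(\kappa n^{-2/d})$. Also $\lambda r_0^{-d}=n^{-2/d}$. \qed

\subsection{Proof of Theorem~\ref{thm:kmlow}}
\label{app:kmlow}

\emph{The target.} Keep $\lambda=n^{-1-2/d}$, and put $m=\lfloor\lambda^{-1/(d+1)}\rfloor$. For large $n$ we have $m^{d-1}\le n/2$. Let $a=\eta/m$, where $\eta\in(0,1/4]$ will depend only on $d$. Write $\ell(y)=y\cdot e_d-1/4$.

Choose $m^{d-1}$ points $z\in Q$ with $\ell(z)=0$ and mutual distances at least $1/m$. Each defines a \emph{triple} $\{z-ae_d,z,z+ae_d\}$, whose points get mass $m^{1-d}/6$ each. Divide the remaining mass $1/2$ equally among $n-m^{d-1}$ \emph{singletons} in $Q\cap\{\ell\ge1/4\}$, with mutual distances $\gtrsim n^{-1/d}$. The triples and singletons form $n$ groups.

\emph{The groups are the clusters.} Surround each group by a concentric open ball, of radius $1/(2m)$ for a triple and of radius a small multiple of $n^{-1/d}$ for a singleton. For large $n$ the balls are disjoint. A point assigned to a center outside the ball of its group costs at least $c_1\lambda$, where $c_1>0$ depends only on $d$. The cost of a group about its own centroid is at most $\frac13\eta^2m^{-d-1}$. Fix $\eta$ so that this is at most $c_1\lambda/3$.

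Consider any assignment to at most $n$ centers, and compare the cost of each group with its cost about its own centroid. A group whose ball contains no center loses at least $2c_1\lambda/3$. A group whose ball contains several centers gains at most $c_1\lambda/3$, and there are no more such groups than empty balls. A group whose ball contains one center gains nothing, and it loses unless all its points go to that center. Hence the groups form the unique $n$-means partition. The function $w=|\ell|$ gives $\G(\Pi;\nu)\ge a/3$, and $a\asymp n^{-\frac{d+2}{d(d+1)}}$.

\emph{The residual.} Let $S$ index the middle points of the triples, so that $\nu(S)=1/6$. Write $p_j=p_j(\cdot|\init)$. In the notation of Appendix~\ref{app:two}, set
\[
P=\sum_{j\in S}p_j,\qquad\bar P=\sum_{I\text{ a triple}}\bar\nu_Ik_{\bar y_I}.
\]
The coarse solve is exact, so \eqref{eq:mix} gives $\bar P\le1$. Also $\int_Q\bar P=1/2$. The centroid of each triple is its middle point, so $\bar P=3qP$.

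For the quadratic cost, differentiating \eqref{eq:plan} gives the identity behind the familiar covariance formula for entropic potentials (see, e.g., \cite{CP}):
\begin{equation}\label{eq:score}
\eps\nabla p_j(x)=p_j(x)\big(y_j-M(x)\big),\qquad M(x)=\sum_ip_i(x)y_i.
\end{equation}
Let $s_j=\operatorname{sign}\ell(y_j)\in\{-1,0,1\}$. Then
\[
\eps\,\partial_d\sum_js_jp_j=\frac12\sum_{i,j}p_ip_j(s_i-s_j)\big(\ell(y_i)-\ell(y_j)\big)\ge aP(1-P).
\]
Here all terms are nonnegative, and we kept those with exactly one index in $S$. Since $|\sum_js_jp_j|\le1$, integration gives $\int_QP(1-P)\le2\eps/a$.

Now $\bar P=\bar PP+\bar P(1-P)\le P+\sqrt{\bar P(1-P)}$. By Cauchy--Schwarz and $\int_Qq=1$,
\[
\frac12\le\int_QP+\int_Q\sqrt{3qP(1-P)}\le\int_QP+\sqrt{6\eps/a}.
\]
The residual is at least $2(\int_QP-\nu(S))\ge\frac23-2\sqrt{6\eps/a}$. This is at least $1/2$ when $\eps\le a/864$. \qed

\section{Analysis of the Transport-Based Coarsening}

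\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We prove the statement for arbitrary $\bpsi$; an optimal potential has $\tilde\nu=\nu$. Write $p_j=p_j(\cdot|\bpsi)$, with regularization $t$. Then $f_j=p_j/\tilde\nu_j$ is a positive probability density on $Q$ with mean $T_j$.

\emph{Step 1: the densities in a cluster overlap.} We claim that
\begin{equation}\label{eq:overlap}
\int_Q\min_{j\in I}f_j(x)\dd x\ge e^{-1}\qquad\text{for every }I\in\Pi.
\end{equation}
Fix $i\in I$, and let $\E$ denote expectation under $f_i$. For $j\in I$, the function $\log(f_j/f_i)$ is affine with gradient $(y_j-y_i)/t$. Taking its expectation identifies the constant term:
\[
\log\frac{f_j}{f_i}=\xi_j-K_j,\qquad
\xi_j(x)=\frac{(y_j-y_i)\cdot(x-T_i)}t,\qquad K_j=\KL(f_i\|f_j).
\]
Integrate this identity against $f_j$. Since $u\cdot u'\le\frac14|u+u'|^2$ and the cubes have diameter $2\sqrt d/m$,
\[
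K_j+\KL(f_j\|f_i)=\frac{(y_j-y_i)\cdot(T_j-T_i)}t\le\frac d{m^2t}=\frac1{25d^2}=:\tau.
\]
Hence $K_j\le\tau$, $\E\xi_j=0$ and $\E e^{\xi_j}=e^{K_j}\le1+2\tau$. The inequality $\frac12(s_+)^2\le e^s-1-s$ gives $\E(\xi_j)_+^2\le4\tau$. Consequently
\[
\E|\xi_j|=2\E(\xi_j)_+\le4\sqrt\tau=\frac4{5d}.
\]

Among the vectors $y_j-y_i$ with $j\in I$, choose a basis of their span of maximal volume, as in Auerbach's lemma. Let $j_1,\dots,j_k$, with $k\le d$, be its indices. By Cramer's rule every $y_j-y_i$ has coordinates in $[-1,1]$ in this basis. Therefore $\max_{j\in I}|\xi_j|\le\sum_{l=1}^k|\xi_{j_l}|$, and the right side has mean at most $4/5$. By Jensen's inequality,
\[
\int_Q\min_{j\in I}f_j=\E\exp\Big(\min_{j\in I}(\xi_j-K_j)\Big)\ge e^{-4/5-\tau}\ge e^{-1}.
\]

\emph{Step 2: the conditional laws have small Jensen gaps.} Let $w$ be convex and $1$-Lipschitz, and choose $\zeta_j\in\partial w(y_j)$. Set
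\[
\alpha_x=\sum_jp_j(x)\delta_{y_j},\qquad F(x)=\sum_jp_j(x)\zeta_j.
\]
Then $|F|\le1$. By \eqref{eq:score} with regularization $t$ and the subgradient inequality,
\[
t\operatorname{div}F=\sum_jp_j\,\zeta_j\cdot(y_j-M)\ge\sum_jp_j\big(w(y_j)-w(M)\big)=G_w(\alpha_x).
\]
The divergence theorem now gives
\begin{equation}\label{eq:div}
\int_QG_w(\alpha_x)\dd x\le2d\,t.
\end{equation}

\emph{Conclusion.} For each $x$ we have $\alpha_x\ge\sum_I\big(\min_{j\in I}f_j(x)\big)\tilde\nu|_I$ as measures. By \eqref{eq:super} and homogeneity,
\[
G_w(\alpha_x)\ge\sum_I\Big(\min_{j\in I}f_j(x)\Big)G_w(\tilde\nu|_I).
\]
Integrating and using \eqref{eq:overlap} and \eqref{eq:div},
\[
\sum_IG_w(\tilde\nu|_I)\le2e\,d\,t=50e\,d^4m^{-2}\le136\,d^4m^{-2}.
\]
The partition does not depend on $w$, so we may take the supremum over $w$. \qed

\subsection{Proof of Proposition~\ref{prop:build}}
\label{app:build}

All auxiliary problems have the uniform source on $Q$ and the quadratic cost. We use the standard descent estimate for a Sinkhorn step $\psi_j'=\psi_j+t\log(\nu_j/\tilde\nu_j)$ \cite{AWR}. By the inequalities of Jensen and Pinsker,
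\begin{equation}\label{eq:sink}
J_t(\bpsi')-J_t(\bpsi)=t\int_Q\log\sum_j\frac{\nu_j}{\tilde\nu_j}p_j\dd x-t\,\KL(\nu\|\tilde\nu)\le-\frac t2\|\nabla J_t(\bpsi)\|_1^2.
\end{equation}

Suppose that $\G(\Pi;\nu)\le\gamma\le\sqrt d$. We build a partition with defect at most $\gamma/2$ in rounds $i=1,2,\dots$. At the start of round $i$, let $\beta_i$ be the mass of the points not yet placed in a new cluster. If $\beta_i\sqrt d\le\gamma/4$, put them all in one cluster, whose defect is at most $\gamma/4$, and stop.

Otherwise let $\nu'$ be the normalized restriction of $\nu$ to these points. With $A=136d^4$, put
\[
m_i=\Big\lceil\sqrt{16Ai^2\beta_i/\gamma}\,\Big\rceil,\qquad t_i=25d^3/m_i^2.
\]
The radicand exceeds $1$, so $t_i\asymp\gamma/(i^2\beta_i)$. By monotonicity of $G_w$, the restriction of $\Pi$ has defect at most $\gamma/\beta_i$ for $\nu'$. Solve the corresponding coarse problem at regularization $t_i$ and refine it. By \eqref{eq:gap}, the optimality gap for $\nu'$ is at most $\sqrt d\,\gamma/\beta_i\lesssim i^2t_i$. By \eqref{eq:sink}, a residual of at most $1/2$ is then reached within $O(i^2)$ Sinkhorn steps.

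Let $\tilde\nu'$ be the assigned masses at that point, and set $E=\{j:\tilde\nu_j'\ge\nu_j'/2\}$. Then
\[
\nu'(E^c)\le2\sum_j(\nu_j'-\tilde\nu_j')_+\le\tfrac12.
\]
Apply Steps 2--4 of Algorithm~\ref{alg} with $m=m_i$ and this potential, and keep the intersections of the clusters with $E$. On $E$ we have $\nu\le2\beta_i\tilde\nu'$. By Theorem~\ref{thm:main} and monotonicity, the new clusters contribute at most $2A\beta_i/m_i^2\le\gamma/(8i^2)$ to the defect for $\nu$.

The total defect is at most $\gamma/4+\sum_i\gamma/(8i^2)\le\gamma/2$. Since $\beta_i\le2^{1-i}$, there are $O(L)$ rounds, where $L=\log(2\sqrt d/\gamma)$. The number of new clusters is at most
\[
1+\sum_im_i^d\lesssim\gamma^{-d/2}\sum_i(i^22^{-i})^{d/2}\lesssim\gamma^{-d/2},
\]
whatever the size of $\Pi$. One halving thus takes $O(L)$ solves with at most $|\Pi|$ targets and $O(L^3)$ fine passes. Start from a single cluster with $\gamma=\sqrt d$, and halve $O(\log(2/g))$ times. \qed

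\section{Proof of the Lower Bound for All Coarse Measures}
\label{app:low}

We show that the refined potential sends most of the mass to within $O(\sqrt\eps)$ of the coarse points. The definitions of $v$ and $k_y$ and the identity \eqref{eq:mix} in Appendix~\ref{app:two} apply to any coarse measure. For the quadratic cost,
\[
k_y(x)=e^{(x\cdot y-u(x)-v(y))/\eps},
\]
where $u=\frac12|x|^2-\phi$ is convex. So each $k_y$ is a log-concave density on $Q$, with mean $\nabla v(y)\in Q$. For $x\in\R^d$ and $y\in Q$ define
\[
v^*(x)=\max_{y'\in Q}\big(x\cdot y'-v(y')\big),\qquad s(x,y)=v^*(x)+v(y)-x\cdot y\ge0.
\]
Draw $\bar Y=\bar y_I$ with probability $\hat\nu_I$, and then draw $X$ with density $k_{\bar Y}$. By \eqref{eq:mix}, $X$ is uniform on $Q$. Given $X$ and $\bar Y$, draw $Y\in Q$ with density proportional to $e^{-s(X,y)/\eps}$.

\emph{Step 1: $s(X,Y)$ is small.} Fix $x$, put $U=s(x,\cdot)/\eps$, and move the origin to a point of $Q$ where $U=0$. Since $U$ and $Q$ are convex,
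\[
\beta^d\int_Qe^{-\beta U(y)}\dd y=\int_{\beta Q}e^{-\beta U(y/\beta)}\dd y
\]
is nondecreasing in $\beta>0$. Its logarithmic derivative at $\beta=1$ is $d-\E[U(Y)\mid X=x]$. Hence $\E s(X,Y)\le d\eps$.

\emph{Step 2: $s(X,\bar Y)$ is small.} This amounts to a bound on the Cram\'er transform of a log-concave law. Stronger bounds are known \cite{GT}, but a short direct argument suffices. Condition on $\bar Y=\bar y$. Write $k_{\bar y}=e^{-V}$ with $V$ convex, and let $\bar x$ be its mean. We have
\[
v(y)-v(\bar y)=\eps\log\E e^{(y-\bar y)\cdot X/\eps}.
\]
The Gibbs variational inequality therefore gives $s(x,\bar y)\le\eps\KL(\rho\|k_{\bar y})$ for every law $\rho$ with mean $x$.

For $x_1\in Q$ and $0<\theta<1$, let $\rho$ be the law of $(1-\theta)x_1+\theta X$. A change of variables and convexity give
\begin{equation}\label{eq:contract}
\begin{aligned}
\KL(\rho\|k_{\bar y})&=d\log\tfrac1\theta+\E\big[V((1-\theta)x_1+\theta X)-V(X)\big]\\
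&\le d\log\tfrac1\theta+(1-\theta)\big(V(x_1)-\E V(X)\big).
\end{aligned}
\end{equation}
Take $\theta=1/(100d)$ and put $X'=(1-\theta)X+\theta\bar x$. The mean of $\rho$ is $(1-\theta)x_1+\theta\bar x$, so averaging over $x_1\sim k_{\bar y}$ shows that
\[
\E s(X',\bar y)\le\eps d\log(100d).
\]
Now apply \eqref{eq:contract} with $x_1=\bar x$ and with $1-\theta$ in place of $\theta$. Since $V(\bar x)\le\E V(X)$, the law of $X'$ has relative entropy at most $d\log\frac1{1-\theta}\le\frac1{50}$ with respect to that of $X$. By Pinsker's inequality, the two laws differ by at most $1/10$ on any event. Thus, for $K>0$,
\[
\mathbb P\big(s(X,\bar Y)>K\eps\big)\le\frac1{10}+\frac{d\log(100d)}K.
\]

\emph{Step 3: $Y$ is close to $\bar Y$.} Put $r=\sqrt\eps$ and
\[
\Delta_i(x)=v^*(x+re_i)+v^*(x-re_i)-2v^*(x)\ge0.
\]
The partial derivatives of $v^*$ lie in $[0,1]$, so $\E\Delta_i(X)\le r^2=\eps$. For $y\in Q$, the definition of $v^*$ gives $v^*(x\pm re_i)\ge v^*(x)\pm r\,y\cdot e_i-s(x,y)$. Use this with one sign for $Y$ and the other for $\bar Y$, and add:
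\[
r\,|(Y-\bar Y)\cdot e_i|\le\Delta_i(X)+s(X,Y)+s(X,\bar Y).
\]
By Steps 1 and 2 and Markov's inequality, there is a constant $C_d$ such that $|Y-\bar Y|\le C_d\sqrt\eps$ with probability at least $3/4$.

\emph{Step 4: passage to the grid.} Let $Q_j$ be the grid cube centered at $y_j$. The weights $p_j(x|\init)$ are proportional to $e^{-s(x,y_j)/\eps}$. For $x\in Q$ we have $\nabla_ys(x,y)\in[-1,1]^d$, so $|s(x,y)-s(x,y_j)|\le dh/2\le\eps/20$ on $Q_j$. It follows that
\[
p_j(x|\init)\ge e^{-1/10}\,\mathbb P(Y\in Q_j\mid X=x).
\]
Let $E$ index the cubes within distance $C_d\sqrt\eps$ of a coarse point. By Step 3, the mass assigned to $E$ is at least $\frac34e^{-1/10}\ge\frac23$. Since $h\le\sqrt\eps$, its prescribed mass is $\nu(E)\lesssim n\eps^{d/2}$, which is at most $1/6$ if $c_d$ is small enough. The residual is therefore at least $2(\frac23-\frac16)=1$. \qed

\end{document}
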